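# A Gaussian Sketch versus the Best Low Rank Correction: Upper and Lower Bounds for Two-level Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström–Schur preconditioner builds a low rank correction from $s$ random vectors, and its quality is judged against exact spectral deflation. We ask how small the total iteration count can be made with these vectors. Our benchmark is the best correction of a given rank, chosen with full knowledge of the matrix. All results assume exact arithmetic and count a block step as one iteration.

Let the matrix be symmetric positive definite, of order $n$ and condition number $\kappa$, and suppose that some rank $k$ correction guarantees relative error $\eta$ in $d$ steps. If $s\ge Ck\log(2kd)$, then block conjugate gradients with $s$ Gaussian vectors reaches error $O(\sqrt{n\kappa}\,\eta)$ in $O(d\log 2d)$ steps, with probability at least $0.99$. Conversely, for a Gaussian right-hand side, no method confined to the same block Krylov space improves on the best correction of rank $O(s\log^2n)$, apart from one step and a similar factor in the error. Neither bound involves eigenvalue gaps. For $s\ge Ck\log^2(2kd)$, the step count improves to $O(d(1+\log d/\log(s/k)))$, and a family of very ill-conditioned matrices shows that this order is optimal for such methods.

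## 1. Introduction

A large sparse symmetric positive definite (SPD) linear system is often solved by ordering its matrix as
$$A=\begin{pmatrix}A_I&A_{I\Gamma}\\A_{\Gamma I}&A_\Gamma\end{pmatrix}$$
and eliminating the interior unknowns. What remains is a system $S_\Gamma w=f$ with the Schur complement $S_\Gamma=A_\Gamma-A_{\Gamma I}A_I^{-1}A_{I\Gamma}$. Taking $A_\Gamma=R_\Gamma^\top R_\Gamma$ as a first-level preconditioner gives
$$Sx=b,\qquad S=R_\Gamma^{-\top}S_\Gamma R_\Gamma^{-1}\in\mathbb R^{n\times n}.\tag{1.1}$$

A second level is obtained by preconditioning (1.1) with an SPD matrix $\mathcal P$ such that $\operatorname{rank}(\mathcal P-I)\le k$. We call $\mathcal P$ a *rank $k$ correction*, and we call it *positive* if $\mathcal P\succeq I$. Spectral deflation, which moves the $k$ smallest eigenvalues to one, is an example.

Al Daas, Rees, and Scott [1] construct a positive correction by applying Nyström's method to $S^{-1}-I$ with a random matrix $G\in\mathbb R^{n\times s}$, the *sketch*. The construction takes $it_{S_I}$ steps of block conjugate gradients (CG) on an inner system. The solve then takes $it_{\rm PCG}$ steps of preconditioned CG (PCG). They report $it_{\rm total}=it_{S_I}+it_{\rm PCG}$ and treat spectral deflation as the ideal.

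We study how far $it_{\rm total}$ can be reduced, for which we need two quantities. The first is
$$\eta_{k,d}=\inf_{\mathcal P}\ \min_{\deg\pi\le d,\ \pi(0)=1}\ \max_{\sigma\in\Lambda(\mathcal PS)}|\pi(\sigma)|,\tag{1.2}$$
where $\mathcal P$ ranges over all rank $k$ corrections. The inner min-max is the worst relative $S$-norm error, over right-hand sides, after $d$ PCG steps [13]. Thus $\eta_{k,d}$ describes the best correction when its construction is free.

The second is
$$e_t=\min_{x\in\mathcal K_t}\frac{\|x_\star-x\|_S}{\|x_\star\|_S},\qquad \mathcal K_t=\mathcal K_t(S,[b,G]),\qquad x_\star=S^{-1}b.\tag{1.3}$$
This is the error of $t$ steps of block CG [14] started from $[b,G]$. It is also a lower bound for the error of the Nyström–Schur method when $it_{\rm total}=t$.

The closest earlier work is by Chen, Huber, Lin, and Zaid [7]. They propose block CG on $[b,G]$ and prove that it dominates every correction whose range lies in a block Krylov space of $G$, once the construction steps are counted. They deduce convergence rates governed by the condition number that remains after extreme eigenvalues are removed.

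The analyses in [1, 3, 12] also concern condition numbers. Bounds for small block sizes in [6] depend on eigenvalue gaps, and the superlinear bounds in [15] are a posteriori. The lower bounds in [9] apply to all matrix-vector algorithms but concern the worst matrix with a given condition number. We are not aware of an earlier comparison between a random sketch and an *arbitrary* rank $k$ correction, which can rearrange the whole spectrum.

Section 2 relates (1.2) and (1.3) to the method of [1] and to the spectrum of $S$. Section 3 develops the polynomial tools. The bounds that hold for every matrix are proved in section 4, and the example is given in section 5. Section 6 lists what remains open.

The contributions are the following, where $G$ is standard Gaussian and the failure probability is any fixed constant.

- **An upper bound for every $S$ and $b$** (Theorem 4.1). If $s\ge Ck\log(2kd)$, then $e_t=O(\sqrt{n\kappa}\,\eta_{k,d})$ for some $t=O(d\log 2d)$. If $s\ge Ck\log^2(2kd)$, then $t=O(d(1+\log d/\log(s/k)))$ suffices.
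- **A lower bound for every $S$** (Theorem 4.2). If $b$ is also standard Gaussian and $s,t\le n$, then $e_t\ge\eta_{k,t+1}/(2\sqrt\kappa\,\|b\|)$ for some $k=O(s\log^2n)$.
- **An example** (Theorem 5.1). For $s\ge Ck\log^2(2kd)$, the factor $1+\log d/\log(s/k)$ is necessary. The condition number in this example is unbounded.

**Notation.** The eigenvalues of $S$ are $\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. The spectrum of a matrix is denoted by $\Lambda(\cdot)$. We write $\mathcal K_t(S,V)$ for the span of the columns of $V,SV,\dots,S^{t-1}V$. Unmarked norms are Euclidean or spectral, and logarithms are natural. We assume $b\ne0$, zero initial guesses, and exact arithmetic. "Gaussian" means that the entries are independent and standard normal in the variables of (1.1). This distribution is rotation invariant, so we take $S$ to be diagonal in the proofs of the theorems.

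## 2. Background

### 2.1. The Nyström–Schur iterates

The inner matrix in [1] is $S_I=A_I-A_{I\Gamma}A_\Gamma^{-1}A_{\Gamma I}$, and the inner block CG iteration is preconditioned by $A_I$. The following lemma adapts [7, Theorem 3.2] to this setting.

**Lemma 2.1.** *For any inner tolerance, truncation rank, and number of power iterations, the iterate for (1.1) produced by the variant $\mathcal M_1$ of [1] lies in $\mathcal K_t$ with $t=it_{\rm total}$. The same holds for $\mathcal M_2$ with $G$ replaced by $R_\Gamma G$.*

*Proof.* Put $B=A_I^{-1/2}A_{I\Gamma}R_\Gamma^{-1}$. Then $S=I-B^\top B$, the preconditioned inner matrix is $I-BB^\top$, and
$$S^{-1}-I=B^\top(I-BB^\top)^{-1}B.$$
Applying this operator to a block $V$ with $j$ inner steps produces columns in
$$B^\top\mathcal K_j(BB^\top,BV)\subseteq\mathcal K_{j+1}(S,V).$$
The range of a Nyström approximation is contained in the span of the last such columns. Hence $\operatorname{range}(\mathcal P-I)\subseteq\mathcal K_{1+it_{S_I}}(S,G)$.

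It follows that $\mathcal Pb\in\mathcal K_{1+it_{S_I}}$, and each multiplication by $\mathcal PS$ raises this index by at most one. For $\mathcal M_2$, the scaled inner right-hand side is $B(R_\Gamma G)$ and the argument is unchanged. ∎

### 2.2. Low rank corrections

A rank $k$ correction can remove $k$ eigenvalues from many places at once. For $0<y_1<z_1<\dots<y_m<z_m$, Löwner's classical formula
$$v_i^2=\frac{\prod_j(z_j-y_i)}{\prod_{j\ne i}(y_j-y_i)}>0\tag{2.1}$$
defines a vector $v$ such that $\operatorname{diag}(y)+vv^\top$ has eigenvalues $z_1,\dots,z_m$. This is checked by evaluating the characteristic polynomial at each $y_i$.

**Lemma 2.2.** *Let $E\subseteq\Lambda(S)$ contain $\lambda_n$. Suppose that every run of consecutive indices $i$ with $\lambda_i\notin E$ has length at most $k$. Then some positive rank $k$ correction satisfies $\Lambda(\mathcal PS)\subseteq E$.*

*Proof.* For $l=1,\dots,k$, select the $l$th index of each maximal run that has one. Pair its eigenvalue with the first eigenvalue after that run. These pairs interlace strictly, so (2.1) moves all the selected eigenvalues into $E$ by one rank one update. Different values of $l$ involve disjoint sets of eigenvectors. If $X$ is the sum of the updates, take $\mathcal P=I+S^{-1/2}XS^{-1/2}$. Then $\mathcal PS$ is similar to $S+X$. ∎

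In particular, a rank $k$ correction can leave only $\lambda_{k+1},\lambda_{2(k+1)},\dots$ and $\lambda_n$, whereas spectral deflation leaves all of $\lambda_{k+1},\dots,\lambda_n$. The next lemma goes in the opposite direction. For the related count of distinct eigenvalues, see Farrell [11].

**Lemma 2.3.** *Let $\eta_{k,d}<\eta<1$. There is a polynomial*
$$\pi(x)=\prod_{a=1}^d(1-x/\theta_a),\qquad 0<\theta_1\le\dots\le\theta_d,\tag{2.2}$$
*such that each of the intervals*
$$I_0=(0,\theta_1),\qquad I_j=(\theta_j,\theta_{j+1})\quad(1\le j<d),\qquad I_d=(\theta_d,\infty)$$
*contains at most $k$ eigenvalues of $S$ with $|\pi(\lambda_i)|>\eta$, counted with multiplicity.*

*Proof.* Choose $\mathcal P$ and a polynomial $\prod_{a=1}^d(1-c_ax)$ that is bounded by $\eta$ on the eigenvalues $\sigma_1\le\dots\le\sigma_n$ of $\mathcal PS$. Replace each $c_a$ by its real part, and then replace any nonpositive $c_a$ by $1/\sigma_n$. Neither change increases the modulus at any $\sigma_i$. This gives (2.2).

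The matrix $\mathcal PS$ is similar to $S+S^{1/2}(\mathcal P-I)S^{1/2}$. If $\mathcal P-I$ has $k_-$ negative eigenvalues, Weyl's inequalities give $\sigma_{i+k_-}\in[\lambda_i,\lambda_{i+k}]$ for $i\le n-k$.

Since $\log|\pi|$ is concave on $I_j$, the set $\{x\in I_j:|\pi(x)|>\eta\}$ is an interval. It contains no $\sigma_i$, so it cannot contain $k+1$ eigenvalues of $S$. ∎

### 2.3. A tail bound

For independent random symmetric matrices $Y_l$, Tropp [16, Lemma 3.4] proves that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_lY_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{Y_l}\Big).$$
We use a standard consequence. Let $X_l\succeq0$ be independent and of order $m$, with $\sum_l\mathbb EX_l^2\preceq vI$. Then, for $u>0$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_l(\mathbb EX_l-X_l)\Big)\ge u\Big\}\le m\,e^{-u^2/(2v)}.\tag{2.3}$$
Indeed, for $\theta>0$,
$$\log\mathbb Ee^{-\theta X_l}\preceq\mathbb Ee^{-\theta X_l}-I\preceq-\theta\,\mathbb EX_l+\tfrac12\theta^2\,\mathbb EX_l^2.$$
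Apply Tropp's inequality to the matrices $-\theta X_l$ and the constant matrix $\theta\sum_l\mathbb EX_l$. Markov's inequality with $\theta=u/v$ then gives (2.3).

## 3. Analysis of a reweighted spectral measure

Block CG optimizes over vector polynomials, while (1.2) involves scalar ones. We connect the two through a measure in which no eigenvalue has much influence on its own. This is a finite analogue of the constraint in the asymptotic theory of Beckermann and Kuijlaars [5].

Let $\nu$ be a finite measure with infinite compact support, let $\mathcal O$ be a set of indices, and put
$$\mu=\nu+\sum_{i\in\mathcal O}w_i\delta_{\lambda_i},\qquad w_i>0.\tag{3.1}$$
Fix $N$, and let $\phi(x)\in\mathbb R^N$ list a $\mu$-orthonormal basis of the polynomials of degree less than $N$. Define
$$K=\|\phi(0)\|^2,\qquad \ell_i=w_i\|\phi(\lambda_i)\|^2.$$
Thus $1/K$ is the Christoffel function of $\mu$ at zero, and the $\ell_i$ are leverage scores.

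These quantities can be computed in a $\nu$-orthonormal basis $\psi$. Let $X$ have rows $\sqrt{w_i}\,\psi(\lambda_i)^\top$, and put $M=I+X^\top X$ and $v=\psi(0)$. Then
$$K=v^\top M^{-1}v,\qquad \ell_i=(XM^{-1}X^\top)_{ii}.$$

### 3.1. Capping the leverage scores

The next lemma is a version of the reweighting of Cohen et al. [8]. The variational argument follows Barthe [4].

**Lemma 3.1.** *Given $\alpha>0$ and $c_i>0$, there are weights $w_i\in(0,c_i]$ such that $\ell_i\le\alpha$ for all $i\in\mathcal O$, with equality whenever $w_i<c_i$.*

*Proof.* Minimize $\log\det M-\alpha\sum_i\log w_i$ over $\prod_i(0,c_i]$. Since $\det M\ge1$, the objective tends to infinity when any $w_i$ tends to zero, so a minimizer exists. The derivative with respect to $\log w_i$ is $\ell_i-\alpha$. The assertion is the first-order optimality condition. ∎

### 3.2. Replacing atoms by roots

For $T\subseteq\mathcal O$, define
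$$K_T=\max\Big\{h(0)^2:\ \deg h<N,\ \int h^2\,d\nu\le1,\ h(\lambda_i)=0\text{ for }i\in T\Big\}.$$
Parts (a) and (b) below are known identities for determinantal sampling; see, for example, [10].

**Lemma 3.2.** *There is a random subset $T\subseteq\mathcal O$ such that*

(a) $\mathbb P\{i\in T\}=\ell_i$ *for all $i\in\mathcal O$;*

(b) $\mathbb EK_T=K$;

(c) $\mathbb E\big[K_T\mathbf 1_{\{T\cap W=\emptyset\}}\big]\le K\exp\big(1-\sum_{i\in W}\ell_i\big)$ *for all $W\subseteq\mathcal O$.*

*Proof.* Let $X_T$ consist of the rows of $X$ indexed by $T$. Give $T$ the probability $\det(X_TX_T^\top)/\det M$. These numbers sum to one, by the expansion of $\det(I+XX^\top)=\det M$ in principal minors.

The number $K_T$ is the squared distance from $v$ to the row space of $X_T$. The same expansion, followed by a Schur complement, therefore gives
$$\sum_T\det(X_TX_T^\top)K_T=\det\begin{pmatrix}I+XX^\top&Xv\\v^\top X^\top&v^\top v\end{pmatrix}=(v^\top M^{-1}v)\det M.$$
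This proves (b).

Now apply both expansions with the rows in $W$ deleted. This replaces $M$ by $M^{1/2}(I-H)M^{1/2}$, where $H$ has eigenvalues $1>\beta_1\ge\beta_2\ge\dots\ge0$ and trace $\sum_{i\in W}\ell_i$. We obtain $\mathbb P\{T\cap W=\emptyset\}=\det(I-H)$, which is (a) when $W=\{i\}$. We also obtain
$$\mathbb E\big[K_T\mathbf 1_{\{T\cap W=\emptyset\}}\big]\le\frac{K\det(I-H)}{1-\beta_1}=K\prod_{j\ge2}(1-\beta_j)\le Ke^{1-\operatorname{tr}H}.\qquad∎$$

### 3.3. The cost of extra roots

Placing roots at outlying eigenvalues is a classical device [2]. Here the roots may lie anywhere in the spectrum, and the polynomial must stay bounded on a set whose components may be arbitrarily short.

**Lemma 3.3.** *Let $\pi$ be as in (2.2), and let $\omega>1$. Let $T$ be a finite list of points $y\in I_{j(y)}$, with $j(y)\ge1$, such that*
$$\sum_{y\in T}\frac1{j(y)}\le\frac{\log(ed)}{\omega}.\tag{3.2}$$
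*Then there is a polynomial $h$ that vanishes on $T$, with*
$$h(0)=1,\qquad \deg h\le d\Big(1+\frac{2\log(ed)}{\log\omega}\Big),$$
*and such that $|h(x)|\le1$ at every $x>0$ where $|\pi(x)|\le1$.*

*Proof.* First consider a group $U$ of at most $j$ points, all greater than $\theta_j$. Put
$$h_U(x)=\prod_{y\in U}(1-x/y)\prod_{a>j}(1-x/\theta_a).$$
This has degree at most $d$. If $0<x\le2\theta_j$, every factor has modulus at most one. If $x>2\theta_j$, put $v=x/\theta_j-1>1$. Then $|1-x/y|\le v$ for $y\in U$, while $|1-x/\theta_a|\ge v$ for $a\le j$, so $|h_U(x)|\le|\pi(x)|$. In both cases, $|\pi(x)|\le1$ implies $|h_U(x)|\le1$.

Partition $T$ from left to right. If the smallest remaining point lies in $I_j$, form a group from the $j$ smallest remaining points, or from all of them if fewer remain. Suppose this gives $J$ groups, with indices $j_1\le\dots\le j_J$. Let $h$ be the product of their polynomials, so that $\deg h\le Jd$.

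It remains to bound $J$, and we may assume $J\ge2$. For $l<J$, group $l$ has $j_l$ points, each with $j(y)\le j_{l+1}$. The arithmetic-geometric mean inequality gives
$$\frac{\log(ed)}\omega\ge\sum_{l<J}\frac{j_l}{j_{l+1}}\ge(J-1)\,d^{-1/(J-1)}.$$
With $z=\log(ed)/(J-1)$, this implies $\omega\le ze^z\le e^{2z}$. Hence $J\le1+2\log(ed)/\log\omega$. ∎

## 4. The sketch versus the best correction

### 4.1. Upper bound

**Theorem 4.1.** *Let $S$ be SPD, let $b$ be fixed, and let $G\in\mathbb R^{n\times s}$ be Gaussian. Let $k,d,r\ge1$ be integers and let $0<\delta<1/2$. Suppose that*
$$\omega:=\frac{s}{40k\log(k(d+1)/\delta)}\ge2,\qquad t>d\Big(r+1+\frac{2\log(ed)}{\log\omega}\Big).$$
*Then, with probability at least $1-2\delta$,*
$$e_t\le4\sqrt{n\kappa/\delta}\;(\eta_{k,d})^r.$$

*Proof.* Since $\eta_{k,d}<1$, it suffices to prove the bound with any $\eta\in(\eta_{k,d},1)$ in place of $\eta_{k,d}$ and then let $\eta$ decrease. Take $\pi$ from Lemma 2.3 and put
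$$\mathcal O=\{i:|\pi(\lambda_i)|>\eta\},\qquad \alpha=\frac1{4k\omega}\le\frac18.$$
Then $|\mathcal O|\le k(d+1)$. Write $\xi=x_\star$ and define
$$c_i=\frac{\lambda_i}{\operatorname{tr}S}+\frac{\lambda_i\xi_i^2}{\|\xi\|_S^2},\qquad \nu=\nu_0+\sum_{i\notin\mathcal O}c_i\delta_{\lambda_i}.$$
Here $\nu_0$ is the uniform probability measure on a positive interval where $|\pi|\le\eta$. The mass of $\nu$ is at most $3$. Choose the weights in (3.1) by Lemma 3.1, with $N=t$. None of these choices depends on $G$.

*Step 1: a lower bound on $K$.* Draw $T$ as in Lemma 3.2, and identify its indices with their eigenvalues. The expected number of points of $T$ in each $I_j$ is at most $\alpha k=1/(4\omega)$. Hence $T$ meets $I_0$ with probability at most $1/8$.

The expected sum of $1/j(y)$ over the other points is at most $\log(ed)/(4\omega)$. By Markov's inequality, $T$ avoids $I_0$ and satisfies (3.2) with probability at least $1/2$.

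For such a $T$, take $h$ from Lemma 3.3. The polynomial $\pi^rh$ has degree less than $t$, equals one at zero, and vanishes on $T$. It is bounded by $\eta^r$ on the support of $\nu$. Thus $K_T\ge1/(3\eta^{2r})$, and Lemma 3.2(b) gives
$$1/K\le6\eta^{2r}.\tag{4.1}$$

*Step 2: a random interpolation problem.* Let $\mathcal O'=\{i\in\mathcal O:w_i<c_i\}$, and let $u_i=\phi(\lambda_i)/\|\phi(\lambda_i)\|$. Since $\ell_i=\alpha$ on $\mathcal O'$,
$$\sum_{i\in\mathcal O'}u_iu_i^\top=\frac1\alpha\sum_{i\in\mathcal O'}w_i\phi(\lambda_i)\phi(\lambda_i)^\top\preceq\frac1\alpha I.$$
The Gram matrix $C=(u_i^\top u_j)_{i,j\in\mathcal O'}$ therefore has unit diagonal and $\|C\|\le1/\alpha$.

Let $g_i^\top$ be row $i$ of $G$. Consider the functionals $Y\mapsto g_i^\top Yu_i$, $i\in\mathcal O'$, on $\mathbb R^{s\times t}$. Their Gram matrix in the Frobenius inner product is
$$\sum_{l=1}^sX_l,\qquad X_l=D_lCD_l,\qquad D_l=\operatorname{diag}(G_{il})_{i\in\mathcal O'}.$$
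We have $\mathbb EX_l=I$. The matrix $\mathbb EX_l^2$ is diagonal, with entries
$$(C^2)_{ii}+2\le\frac1\alpha+2\le\frac5{4\alpha}.$$
By (2.3) with $u=s/2$, we have $\sum_lX_l\succeq(s/2)I$ except with probability $k(d+1)e^{-s\alpha/10}=\delta$. This event depends only on the rows of $G$ in $\mathcal O'$. Condition on these rows and assume that it holds.

*Step 3: the approximate solution.* Put $p(x)=\phi(x)^\top\phi(0)/K$. Then
$$p(0)=1,\qquad\int p^2\,d\mu=\frac1K,\qquad |p(x)|\le\frac{\|\phi(x)\|}{\sqrt K}.$$
Let $Y$ be the solution of least Frobenius norm of
$$g_i^\top Yu_i=\frac{p(\lambda_i)\xi_i}{\|\phi(\lambda_i)\|},\qquad i\in\mathcal O',$$
with $Y=0$ if $\mathcal O'$ is empty. Step 2 gives $\|Y\|_F^2\le2\|\xi\|^2/(sK)$.

Define $F(x)=Y\phi(x)$, so that $\int\|F\|^2d\mu=\|Y\|_F^2$, and set
$$\widehat x=(I-p(S))\xi+\sum_{l=1}^sF_l(S)\,G_{:,l}.$$
Because $p(0)=1$, we have $\widehat x\in\mathcal K_t$. Coordinate $i$ of $\xi-\widehat x$ is $p(\lambda_i)\xi_i-g_i^\top F(\lambda_i)$, which is zero for $i\in\mathcal O'$.

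Every other index carries its full weight $c_i$ in $\mu$, and its row $g_i$ is independent of $F$. Taking the expectation over these rows,
$$\begin{aligned}\mathbb E\|\xi-\widehat x\|_S^2&=\sum_{i\notin\mathcal O'}\lambda_i\big(p(\lambda_i)^2\xi_i^2+\|F(\lambda_i)\|^2\big)\\&\le\frac{\|\xi\|_S^2}K+\operatorname{tr}S\,\|Y\|_F^2\le\frac{\|\xi\|_S^2}K\Big(1+\frac{2n\kappa}s\Big).\end{aligned}$$
By (4.1) and $s\ge2$, this is at most $12n\kappa\eta^{2r}\|\xi\|_S^2$. Markov's inequality completes the proof. ∎

Block CG does not need to know $k$, $d$, or the correction with which it is compared. After the initial delay, every further $d$ steps multiply the bound by $\eta_{k,d}$. By Lemma 2.2, this factor is at most the worst-case error of $d$ CG steps on the spectrum consisting of every $(k+1)$th eigenvalue and $\lambda_n$.

### 4.2. Lower bound

Theorem 4.1 caps the leverage scores slightly above $1/s$. A cap slightly below $1/s$ gives a bound in the other direction.

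**Theorem 4.2.** *Let $S$ be SPD, let $[b,G]\in\mathbb R^{n\times(s+1)}$ be Gaussian, let $t\ge1$, and let $0<\delta<1$. Put*
$$k=\Big\lceil8(s+3)\log(2en)\log\frac{(s+1)(t+1)}\delta\Big\rceil.$$
*With probability at least $1-\delta$, every $x\in\mathcal K_t$ satisfies*
$$\|b-Sx\|\ge\tfrac12\,\eta_{k,t+1}.$$
*On this event, $e_t\ge\eta_{k,t+1}/(2\sqrt\kappa\,\|b\|)$. Both statements remain true if (1.2) is restricted to positive corrections.*

*Proof.* Define $\alpha$ by
$$1/\alpha=8(s+3)\log\big((s+1)(t+1)/\delta\big),$$
and fix $\tau>0$. Apply Lemma 3.1 to all $n$ indices, with $N=t+1$, $c_i=1$, and $\nu$ equal to $\tau$ times Lebesgue measure on $[0,1]$.

*Step 1: the residual in terms of $K$.* Let $z_i^\top$ be row $i$ of $[b,G]$. For $x\in\mathcal K_t$, the residual $r=b-Sx$ has coordinates
$$r_i=z_i^\top F(\lambda_i),\qquad \deg F\le t,\qquad F(0)=(1,0,\dots,0)^\top,\tag{4.2}$$
for a vector polynomial $F$. Writing $F=Y\phi$, we have $\int\|F\|^2d\mu=\|Y\|_F^2\ge1/K$.

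Consider the independent matrices
$$X_i=w_i\,z_iz_i^\top\otimes\phi(\lambda_i)\phi(\lambda_i)^\top,$$
which have order $(s+1)(t+1)$. Since $\mathbb E[\|z_i\|^2z_iz_i^\top]=(s+3)I$,
$$\sum_i\mathbb EX_i^2=(s+3)\sum_i\ell_i\,\mathbb EX_i\preceq(s+3)\alpha I.$$
Apply (2.3) with $u=1/2$. With probability at least $1-\delta$, all $F$ of degree at most $t$ satisfy
$$\sum_iw_i\big(\|F(\lambda_i)\|^2-(z_i^\top F(\lambda_i))^2\big)\le\frac12\int\|F\|^2d\mu.$$
As $w_i\le1$, every residual (4.2) then satisfies
$$\|r\|^2+\tau\int_0^1\|F(y)\|^2dy\ge\frac1{2K}.\tag{4.3}$$

*Step 2: a correction in terms of $K$.* Move the atoms with $w_i=1$ into $\nu$, and let $\mathcal O=\{i:w_i<1\}$. This does not change $\mu$ or $K$, and $\ell_i=\alpha$ on $\mathcal O$.

Call a set of $k$ consecutive indices contained in $\mathcal O$ a *window*. There are at most $n$ windows. For each window $W$, Lemma 3.2(c) gives
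$$\mathbb E\big[K_T\mathbf 1_{\{T\cap W=\emptyset\}}\big]\le Ke^{1-k\alpha}\le\frac K{2n}.$$
By Lemma 3.2(b), some $T$ meets every window and has $K_T\ge K/2$. Hence there is a polynomial $h$ of degree at most $t$ with
$$h(0)=1,\qquad h(\lambda_i)=0\quad(i\in T),\qquad h(\lambda_i)^2\le2/K\quad(i\notin\mathcal O).$$

Put $\pi(y)=(1-y/\lambda_n)h(y)$, and let $E$ be the set of eigenvalues at which $\pi^2\le2/K$. Then $E$ contains $\lambda_n$ and at least one of any $k$ consecutive eigenvalues. Lemma 2.2 provides a positive rank $k$ correction with $\Lambda(\mathcal PS)\subseteq E$. Therefore $\eta_{k,t+1}^2\le2/K$.

*Step 3: removing $\tau$.* Combining this with (4.3) gives
$$\eta_{k,t+1}^2\le4\|r\|^2+4\tau\int_0^1\|F(y)\|^2dy$$
for all residuals (4.2), on an event of probability at least $1-\delta$. Take $\tau=1,1/2,1/3,\dots$. With probability at least $1-\delta$, infinitely many of these events occur. For each fixed $F$ we may then let $\tau\to0$.

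The bound on $e_t$ follows from $r^\top S^{-1}r/b^\top S^{-1}b\ge\|r\|^2/(\kappa\|b\|^2)$. ∎

By Lemma 2.1, Theorem 4.2 applies to the variant $\mathcal M_1$ with $t=it_{\rm total}$. No choice of inner tolerance, power parameter, or truncation avoids it, and neither does any other way of extracting a solution from $\mathcal K_t$.

## 5. A graded example

Theorem 4.2 loses only one iteration, whereas Theorem 4.1 loses a logarithmic factor. We now show that this factor is real.

**Theorem 5.1.** *Let $k\ge1$ and $d\ge16$, and suppose that $L:=\lceil(s+1)/k\rceil\ge\log d$. Put*
$$J=1+\Big\lfloor\frac{\log(d/16)}{4\log(3L)}\Big\rfloor,\qquad t=\lceil Jd/2\rceil-1.$$
*There are diagonal SPD matrices $S(\rho)$, of order $n$ independent of $\rho$, such that as $\rho\to\infty$:*

(i) *$n\kappa\,\eta_{k,d}\to0$, even if only positive corrections are allowed;*

(ii) *$e_t\to1$ for every fixed $[b,G]$ in which any $s+1$ rows are linearly independent, and hence almost surely for Gaussian $[b,G]$.*

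*Proof.* For each *level* $a=1,\dots,d$, put
$$y_a=\rho^{a-1},\qquad \gamma_a=\tfrac12a(a-1)+d.$$
Level $a$ consists of

- the eigenvalue $y_a/2$, with multiplicity $k$;
- the cluster $y_a(1+j\rho^{-\gamma_a})$, $j=0,\dots,t$, each point with multiplicity $s+1$.

Then $\kappa=O(\rho^{d-1})$. In this proof, implied constants may depend on everything except $\rho$.

For large $\rho$, Lemma 2.2 gives a positive rank $k$ correction that leaves only the clusters. On cluster $a$,
$$\prod_{c=1}^d|1-x/y_c|=O\big(\rho^{a(a-1)/2-\gamma_a}\big)=O(\rho^{-d}).$$
This proves (i).

Suppose that (ii) fails. Then there are a sequence $\rho\to\infty$ and residuals (4.2) whose relative errors are bounded by a constant less than one. Since $\sum_ir_i^2/\lambda_i\le\sum_ib_i^2/\lambda_i=O(1)$,
$$r_i=O(\rho^{(a-1)/2})\quad\text{on level }a.\tag{5.1}$$

We examine $F$ one scale at a time, as in the Newton polygon method. Let $N_a\ge1$ be the largest norm of a coefficient of $\zeta\mapsto F(y_a\zeta)$. After passing to a subsequence,
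$$F(y_a\zeta)/N_a\to Q_a(\zeta)\not\equiv0\qquad(a=1,\dots,d).$$
Let $D_a\le t$ be the degree of the vector polynomial $Q_a$, and let $m_a$ be its order of vanishing at $\zeta=1$.

*Step 1: $D_1\ge1$.* If $Q_1$ were constant, the coefficients of $F$ would converge to those of the constant $F(0)$. Then $r_i\to b_i$ on level 1. The vector $b$ is nonzero on this level, and the other levels contribute $o(1)$ to $\sum_ib_i^2/\lambda_i$. The relative error would have lower limit at least one, a contradiction.

*Step 2: adjacent scales.* Let $f_j$ be the coefficient of $x^j$ in $F(x)$. The quantity $\|f_{D_a}\|y_a^{D_a}$ is comparable with $N_a$, so $N_{a+1}\ge cN_a\rho^{D_a}$ for a constant $c>0$. For $j<D_a$,
$$\|f_j\|y_{a+1}^j\le N_a\rho^j=o(N_{a+1}).$$
Thus $\zeta^{D_a}$ divides $Q_{a+1}$. It follows that
$$N_a\ge c\rho^{H_a},\qquad H_a:=D_1+\dots+D_{a-1}\ge a-1,\tag{5.2}$$
and that
$$D_a\ge D_{a-1}+m_a\qquad(a\ge2).\tag{5.3}$$

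If equality holds in (5.3), then $Q_a=\zeta^{D_{a-1}}(\zeta-1)^{m_a}v_a$ for a vector $v_a\ne0$. In that case $v_a$ is parallel to the leading coefficient of $Q_{a-1}$, because both are nonzero limits of multiples of $f_{D_{a-1}}$.

*Step 3: the isolated eigenvalues.* Let $a\ge2$. By (5.1) and (5.2), $z_i^\top Q_a(1/2)=0$ for the $k$ rows belonging to $y_a/2$.

Suppose equality held in (5.3) for $L$ consecutive levels. Their vectors $v_a$ would be parallel, and hence orthogonal to $kL\ge s+1$ rows of $[b,G]$. This is impossible. So (5.3) is strict at least once in any $L$ consecutive levels.

*Step 4: the clusters.* Each point of cluster $a$ has $s+1$ independent rows. By (5.1), the polynomial $u\mapsto F(y_a(1+u\rho^{-\gamma_a}))$ is $O(\rho^{(a-1)/2})$ at $u=0,\dots,t$. Its degree is at most $t$, so its coefficients obey the same bound. The coefficient of $u^{m_a}$ is
$$N_a\rho^{-\gamma_am_a}\big(Q_a^{(m_a)}(1)/m_a!+o(1)\big),$$
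and $Q_a^{(m_a)}(1)\ne0$. With (5.2), this gives
$$m_a\gamma_a\ge H_a-\tfrac12(a-1).\tag{5.4}$$
In particular, $m_a\ge1$ for $a\ge2$.

*Step 5: the integers $m_a$ must grow.* Define $a_1=\lceil\sqrt d\rceil$ and $a_{j+1}=9jLa_j$. We claim that $m_a\ge j$ whenever $a_j<a\le d$. The case $j=1$ follows from Step 4.

Assume the claim for $j$. Steps 1 and 3 and (5.3) give, for $a_j\le l\le d$,
$$D_l\ge1+j(l-a_j)+\Big\lfloor\frac{l-a_j}L\Big\rfloor\ge\Big(j+\frac1L\Big)(l-a_j).$$
Let $a_{j+1}<a\le d$. Summing over $a_j\le l<a$ yields $2H_a\ge(j+1/L)(a^2-3a_ja)$. Since $2\gamma_a\le a^2+2d$ and $d\le a_ja$,
$$2H_a-(a-1)-2j\gamma_a\ge\frac{a^2}L-6ja_ja-a-2jd\ge\frac{a^2}L-9ja_ja>0.$$
By (5.4), $m_a>j$. This proves the claim for $j+1$.

For $j<J$ we have $j\le\log d\le L$. Hence
$$a_J\le2\sqrt d\,(9L^2)^{J-1}\le d/2.$$
Finally, (5.3) gives $t\ge D_d\ge J(d-a_J)\ge Jd/2$, which contradicts the definition of $t$. ∎

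Fix $\delta$, and let $s\ge Ck\log^2(2kd)$ with $C$ sufficiently large. Then both $\log\omega$ and $\log(3L)$ are comparable with $\log(s/k)$. By (i), the bound of Theorem 4.1 with $r=1$ tends to zero on this family. Thus, for large $\rho$ and with probability at least $1-3\delta$, the number of block CG steps needed to halve the error is
$$\Theta\Big(d\Big(1+\frac{\log d}{\log(s/k)}\Big)\Big),$$
although a rank $k$ correction needs at most $d$ steps. A constant factor in the step count of Theorem 4.1 therefore requires $s/k$ to grow like a power of $d$, and any fixed power suffices.

The example has the form (1.1). After dividing $S$ by $\lambda_n$, take $A_I=A_\Gamma=I$ and $A_{I\Gamma}=(I-S)^{1/2}$. Since $R_\Gamma=I$, the lower bound applies to both $\mathcal M_1$ and $\mathcal M_2$.

## 6. Concluding comments

We have compared the best use of the block Krylov space of a Gaussian sketch with the best low rank correction. For every SPD matrix and a Gaussian right-hand side, the two agree up to logarithmic factors in the rank and step count and a factor $O(\sqrt{n\kappa})$ in the error. In this sense, the limit on the total iteration count in [1] is set by the optimal correction, which can be much stronger than spectral deflation. Block CG on $[b,G]$ attains that limit without constructing a preconditioner.

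Several questions remain. We have not shown that the logarithmic factors in the rank, or the factor $\sqrt{n\kappa}$, are optimal. The step count is proved sharp only for $s\ge Ck\log^2(2kd)$, and only by matrices with very tight clusters and very large condition numbers. The lower bounds concern methods whose iterates lie in $\mathcal K_t$. Finally, a block step costs more than a single-vector PCG step, and the effect of rounding errors has not been considered.
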